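# Convexification of Lossy Power Flow Equations over Regions Independent of Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semidefinite relaxations with a designed objective solve the AC power flow problem near the flat voltage profile, but the guaranteed neighborhood can shrink as the network grows. This paper develops a different convex program for lossy networks of arbitrary topology without shunt elements. It is solvable in polynomial time, and it recovers states without angle winding under bounds that do not involve the number of buses. If all voltage magnitudes are known, it recovers every state whose line angles stay a fixed margin below the sharp limit 90° − arctan(R/X). With both PV and PQ buses, it recovers every state whose line angles, voltage deviations and loss-factor variations are at most a small constant times the square root of a voltage-support eigenvalue. The condition on loss factors can be removed, on a smaller region, under four local assumptions: every load is near a generator, adjacent lines are comparable and bounded in number, R/X is bounded away from one from below, and lines between loads have nearly matched R/X. In the first and third settings, the estimation error under bounded noise in the power measurements is bounded linearly in the noise. Examples show that the square root and the threshold R/X = 1 cannot be improved.**

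## I. Introduction

The operator of a power grid knows the power exchanged at the buses and the voltage magnitudes held by the generators, and must infer the complex voltages. The equations are quadratic and may have many solutions. The solution of interest is singled out by two local properties: each voltage magnitude is near its nominal value, and the angle across each line is moderate. Neither property refers to the number of buses, and in a large grid moderate line angles add up to large bus angles. We ask whether a convex program can find this solution under local conditions.

### A. Power Flow Problem

Madani, Lavaei and Baldick [1] showed that a semidefinite program (SDP) with a suitable objective solves the power flow (PF) problem in a neighborhood of the flat profile. They asked whether the objective can be chosen so that the recovery region covers the practical solutions. Their neighborhood comes from a continuity argument. For objectives with the sparsity of the network, it can shrink to a point as the network grows (Section VI-A).

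For lossless networks, guarantees independent of size follow from an energy function. Losses destroy the symmetry on which that function rests. They also cannot be treated as a uniformly small correction, because a chain of loaded lossy lines amplifies a disturbance exponentially in its length.

We give a convex program that needs no energy function, and prove three recovery results for lossy meshed networks.

- **Known magnitudes (Theorem 1).** Every state with line angles at most $\pi/2-\arctan(R/X)-\varepsilon$ is recovered. This limit is sharp.
- **PV and PQ buses, arbitrary R/X (Theorem 2).** Let $\gamma$ be the eigenvalue in (3), which measures voltage support. Every state whose line angles, voltage deviations and loss-factor variations are at most $c\sqrt\gamma$ is recovered, where $c$ is an absolute constant.
- **PV and PQ buses, no condition on loss factors (Theorem 3).** Under four local assumptions on the network, every state with sufficiently small line angles and voltage deviations is recovered. The bound depends only on the local parameters. In particular, the coupled lossy equations have at most one solution in this region.

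The method has three ingredients. First, the unknowns are exponentiated, and each equation is multiplied by its own unknown. This turns the sign pattern of the Jacobian into convexity. Second, each PQ bus is split into two nodes, so that angles and magnitudes become a single function on a doubled graph. The required sign pattern still holds only approximately. Third, the Lagrange multipliers are confined to vectors whose neighboring entries are comparable, which allows the wrongly signed terms to be absorbed. For Theorem 3, a Harnack inequality shows that the true multipliers always have this property.

The constants in Theorems 2 and 3 are small and have not been optimized. We do not claim that these regions contain the SDP recovery region of any given network.

### B. Power System State Estimation

With noisy measurements, the equations may have no solution in the region of interest. In the settings of Theorems 1 and 3, we estimate the state from a sublevel set of the same convex function. We assume that the active power at the reference bus is also measured and that the known magnitudes are exact. The error bound (Theorem 4) is entrywise, valid at every noise level, and linear in the noise. The bound in [1], which covers more general measurements, grows as the square root of the noise.

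### C. Related Work

The lossless active power equations were analyzed in [2] and solved by convex optimization in [3]. Dvijotham, Low and Chertkov [4] extended the convex approach to lossless networks with PQ buses, and to networks with uniform R/X and no PV buses. For general lossy networks, they compute numerically a domain on which the equations are monotone [5], with no guarantee independent of size. The fixed-point conditions of [10], [11] concern networks of PQ buses. The conic relaxation of [12] uses line flow measurements.

For lossy active power flow, [6] gives an iteration with a convergence guarantee on radial networks, and [7], [8] prove uniqueness results from monotonicity. The iteration of [9] is proved to converge on meshed networks when the dissipation is small enough. Uniqueness in Theorem 1 is a maximum principle of the kind used in [7]; the contribution there is the convex program. We know of no earlier polynomial-time method for that whole region, and of no earlier counterpart of Theorems 2 and 3. The hardness results [13], [14] concern feasibility with adjustable generation and do not conflict with ours.

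The exponential substitution is a discrete form of the Cole–Hopf transformation [15]. Schewe [16] and Boros, Elbassioni, Gurvich and Makino [17] used it to convexify the monotone equations of mean-payoff games. The two-term objective and the use of a dual certificate follow [1].

### D. Notations

The imaginary unit is $\mathrm i$, and a bar denotes conjugation. The all-ones vector is $\mathbf 1$, and $\mathbf e_a$ is a standard basis vector. Products and quotients of vectors are entrywise. For the bus quantities $\theta,\varphi,u$, we write $\theta_{ij}=\theta_i-\theta_j$, and so on. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

## II. Preliminaries

### A. Power Flow Equations

The network is a connected simple graph with buses $\mathcal N=\{0,\dots,n-1\}$ and reference bus $0$. As in [1], there are no shunt elements. A line $e=\{i,j\}$ has admittance
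$$y_e=-\mathrm i\,|y_e|\exp(\mathrm i\alpha_e),\qquad \alpha_e=\arctan(R_e/X_e)\in[0,\pi/2).$$
A *state* is a pair $\theta,\rho\in\mathbb R^n$ with $\theta_0=0$. Its voltages are $v_i=\exp(\rho_i+\mathrm i\theta_i)$. The flows and injections are
$$s_{ij}=p_{ij}+\mathrm i q_{ij}=\bar y_e\,v_i(\bar v_i-\bar v_j),\qquad s_i=p_i+\mathrm iq_i=\sum_j s_{ij}.$$
In particular,
$$p_{ij}=|y_e||v_i|^2\sin\alpha_e+|y_e||v_i||v_j|\sin(\theta_{ij}-\alpha_e).\tag{1}$$
At the flat state $\theta=\rho=0$, a variation $(\varphi,u)$ of $(\theta,\rho)$ changes the flow, to first order, by
$$ds_{ij}=|y_e|\exp(-\mathrm i\alpha_e)\,(\varphi_{ij}+\mathrm i u_{ij}).\tag{2}$$

### B. Classical Power Flow Problem

Let $\mathcal V$ consist of the reference bus and the PV buses, and let $\mathcal Q=\mathcal N\setminus\mathcal V$ be the set of PQ buses. The *specifications* are $|v_i|$ for $i\in\mathcal V$, $p_i$ for $i\ne0$, and $q_i$ for $i\in\mathcal Q$. A load bus whose magnitude is measured may be placed in $\mathcal V$. Define
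$$\Omega(\Delta)=\{(\theta,\rho):\ |\theta_{ij}|\le\Delta\text{ on every line},\ \ |\rho_i|\le\Delta\text{ at every bus}\}.$$
Bus angles are restricted only through the line angles. They are real numbers, so states that wind around a cycle are excluded. Some such exclusion is necessary: on a lossless ring of identical lines and PV buses, the flat state and the uniformly twisted state have the same specifications.

### C. Voltage Support and Loss Factors

Let $\gamma\in(0,1]$ be any number such that
$$\sum_{e=\{i,j\}}|y_e|(u_i-u_j)^2\ \ge\ \gamma\sum_{e=\{i,j\}}|y_e|(u_i^2+u_j^2)\tag{3}$$
for all real $u$ vanishing on $\mathcal V$. For example, (3) holds if, at each PQ bus, the lines leading to $\mathcal V$ carry at least a fraction $\gamma$ of the total admittance magnitude.

**Definition 1.** *Real vectors $\pi,\sigma$, with $\pi_0=1$ and $\sigma=0$ on $\mathcal V$, are* loss factors *of a state if $\sum_i(\pi_i\,dp_i+\sigma_i\,dq_i)=0$ for all variations that fix the magnitudes on $\mathcal V$. The state is* $\Delta$-regular *if it has loss factors with $\pi_i>0$ and $|\sigma_i|\le\Delta\pi_i$ at every bus, and $|\log(\pi_i/\pi_j)|\le\Delta$ on every line.*

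When the PF Jacobian is nonsingular, $\pi_i$ and $\sigma_i$ are the extra generation needed at the reference bus per unit of extra active and reactive load at bus $i$. In a lossless network every state is regular, with $\pi=\mathbf 1$ and $\sigma=0$.

### D. Doubled Network

Give each bus $i\in\mathcal Q$ two *nodes* $i^+,i^-$, and each bus $i\in\mathcal V$ one node $i=i^+=i^-$. The graph $\Gamma$ has the edges $\{i^+,j^+\}$ and $\{i^-,j^-\}$ over each line $\{i,j\}$. These coincide if both ends are in $\mathcal V$. The graph $\Gamma$ is connected. We call $i^\pm,j^\pm$ the *nodes of the line*, and use $a,b$ for nodes.

Given an angle $\psi_i$ for each $i\in\mathcal Q$, define
$$\begin{aligned}
z_i&=\theta_i,& f_i&=p_i &&(i\in\mathcal V),\\
z_{i^\pm}&=\theta_i\pm\rho_i,& f_{i^\pm}&=\tfrac12\big[\operatorname{Re}(e^{\mathrm i\psi_i}s_i)\pm\operatorname{Im}(e^{\mathrm i\psi_i}s_i)\big] &&(i\in\mathcal Q).
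\end{aligned}$$
The PF problem becomes
$$f_a(z)=t_a\quad(a\neq0),\qquad z_0=0,\tag{4}$$
where the $t_a$ are computed from the specifications. Let $J(z)$ be the Jacobian of $f$, including the row and column of node $0$. Since $f$ is unchanged when a constant is added to $z$, we have $J\mathbf 1=0$.

## III. Convexification of Power Flow Problem

Fix $k>0$ and use the variables
$$w_a=\exp(kz_a).$$
A *design* consists of $k$, the angles $\psi_i$, and two polytopes $\mathcal W,\Lambda$ of positive vectors whose entry at node $0$ is $1$. Put $t_0=0$ and
$$L_\lambda(w)=\sum_a\lambda_aw_a\big(f_a(z)-t_a\big).$$
The proposed program is
$$\underset{w\in\mathcal W}{\text{minimize}}\qquad \Phi(w)=\max_{\lambda\in\Lambda}L_\lambda(w).\tag{5}$$
Thus $\Phi$ is the generation $p_0$ at the reference bus plus a penalty on the mismatch. Evaluating it requires one linear program.

**Definition 2.** *A design* recovers *a state if, for the specifications of that state, $\Phi$ is convex on $\mathcal W$ and the vector $w$ of the state is its unique minimizer.*

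The designs below do not depend on the injections. Their polytopes only bound ratios of entries at nodes of a common line. The results of this section and the next are proved in Section V.

### A. Dual Certificate

For a positive vector $\mu$, define the quadratic form
$$Q_{z,\mu}(h)=\sum_a\mu_a\Big[\nabla^2f_a(z)[h,h]-k\sum_bJ_{ab}(z)(h_a-h_b)^2\Big].\tag{6}$$

**Proposition 1.** *Suppose that $Q_{z,\lambda w}$ is positive definite on $\{h:h_0=0\}$ for all $w\in\mathcal W$ and $\lambda\in\Lambda$. Then $\Phi$ is convex on $\mathcal W$ for every $t$. A solution $w^\star\in\mathcal W$ of (4) is its unique minimizer if there is a vector $\mu$ with $\mu^{\mathrm T}J(z^\star)=0$ and $\mu/w^\star\in\Lambda$.*

### B. Region of Recoverable Voltages

The first result concerns known magnitudes, as in the experiments with extra specifications in [1].

**Theorem 1.** *Suppose that $\mathcal V=\mathcal N$, and let $0<\varepsilon<1$. There is a design that recovers every state satisfying*
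$$|\theta_{ij}|\le\pi/2-\alpha_e-\varepsilon\qquad\text{on every line } e=\{i,j\}.$$

The limit is sharp already for two buses. By (1), the angles $\theta_1=\alpha_e-\pi/2\pm\varepsilon$ give the same value of $p_1$.

The second result allows PQ buses and places no restriction on the topology, admittances or R/X ratios.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every network and every $0<\Delta\le c\sqrt\gamma$, there is a design that recovers every $\Delta$-regular state in $\Omega(\Delta)$.*

### C. Recovery without a Condition on Loss Factors

Regularity is a condition on the unknown state. We now replace it by conditions on the network. For $i\in\mathcal Q$, let $\hat\alpha_i$ be the argument of $\sum_{e\ni i}|y_e|\exp(\mathrm i\alpha_e)$, which is the loss angle of the self-admittance.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\ell\ge1$ be an integer, $D\ge2$, $0<\varepsilon\le\pi/4$, and $0<\Delta\le(\varepsilon/D)^{C\ell}$. Suppose that*

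1. *every bus is within $\ell$ lines of a bus in $\mathcal V$;*
2. *$\sum_{e'\ni i}|y_{e'}|\le D|y_e|$ for every line $e$ and each of its ends $i$;*
3. *$\alpha_e\le\pi/4-\varepsilon$ for every line;*
4. *$|\alpha_e-\hat\alpha_i|\le\Delta$ for every line $e$ joining two PQ buses and each of its ends $i$.*

*Then there is a design that recovers every state in $\Omega(\Delta)$. In particular, distinct states in $\Omega(\Delta)$ have distinct specifications.*

Condition 4 is vacuous if no two PQ buses are adjacent. It also holds if the lines at each PQ bus share one R/X ratio, or if all $\alpha_e\le\Delta$.

**Proposition 2.** *For rational data and parameters, the state recovered in Theorem 1, 2 or 3 can be computed to accuracy $2^{-N}$ in time polynomial in $N$ and the input length, and, for Theorem 1, in $1/\varepsilon$.*

## IV. Convexification of State Estimation Problem

Suppose now that $p_0$ is also measured, that the magnitudes on $\mathcal V$ are exact, and that the power measurements satisfy
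$$|t_a-f_a(z^\star)|\le\omega_a\qquad\text{for every node }a,$$
where $z^\star$ is the true state and $\omega$ is known. Let $\Phi^+$ be the function in (5) with $t+\omega$ in place of $t$, including at node $0$. Estimate each coordinate by a convex program:
$$\hat z_a=\frac1k\log\max\{w_a:\ w\in\mathcal W,\ \Phi^+(w)\le0\}.\tag{7}$$

Define line weights $m_e=|y_e||v_i||v_j|$ in the setting of Theorem 1, and $m_e=|y_e|$ in that of Theorem 3. Let $d_a$ be the sum of the weights of the lines at the bus of node $a$. A superscript $\circ$ denotes deletion of node $0$.

**Theorem 4.** *Suppose that the network and the true state satisfy the hypotheses of Theorem 1 or Theorem 3, and use the design from its proof. Then, for every $\omega\ge0$ and every node $a$,*
$$0\le\hat z_a-z^\star_a\le6\,\sup_J\big\|(J^\circ)^{-1}\omega^\circ\big\|_\infty+\frac{2\omega_0}{d_0},$$
*where $J$ ranges over the convex hull of the Jacobians on $\mathcal W$. All these matrices $J^\circ$ are invertible.*

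The same quantity bounds the errors in every $\theta_i$ and $\rho_i$. The supremum is the response of the linearized equations to the admissible noise vector $\omega$. It depends on the network, while the factor multiplying it does not.

## V. Proofs

*Proof of Proposition 1.* Fix $h$ with $h_0=0$, and move along the straight line $w_a(\tau)=w_a(1+k\tau h_a)$. At $\tau=0$ we have $\dot z=h$ and $\ddot z=-kh^2$. The second derivative of $w_a(f_a-t_a)$ is therefore
$$w_a\big[\nabla^2f_a[h,h]+2kh_a(Jh)_a-k(Jh^2)_a\big].\tag{8}$$
Since $J\mathbf 1=0$, the bracket equals the one in (6). Hence the second derivative of $L_\lambda$ is $Q_{z,\lambda w}(h)$. Every $L_\lambda$ is strictly convex on $\mathcal W$, and $\Phi$ is convex.

Put $\lambda^\star=\mu/w^\star$. The first derivative of $L_{\lambda^\star}$ at $w^\star$ is
$$k\sum_a\mu_ah_a(f_a-t_a)+\mu^{\mathrm T}Jh=0.$$
All the functions $L_\lambda$ take the value $f_0(z^\star)$ at $w^\star$. For $w\ne w^\star$ it follows that
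$$\Phi(w)\ge L_{\lambda^\star}(w)>L_{\lambda^\star}(w^\star)=\Phi(w^\star).\qquad\square$$

The next lemma supplies the multipliers for Theorems 1, 3 and 4. Let $D$ satisfy $d_a\le Dm_e$ whenever $a$ is a node of $e$. Let $r\geq1$ bound the distance in $\Gamma$ between two nodes of one line.

**Definition 3.** *A matrix $J$ with $J\mathbf 1=0$ has* type $(\beta,\eta)$, *where $0<\beta\le1$, if $J=A+\sum_eE^e$ with the following properties.*

- *$A$ has zero row sums and nonpositive off-diagonal entries, and $A_{aa}\le d_a$.*
- *$-A_{ab}\ge\beta m_e$ and $-A_{ba}\ge\beta m_e$ for every edge $\{a,b\}$ of $\Gamma$ over $e$.*
- *$E^e$ is supported on the nodes of $e$, with entries of magnitude at most $\eta m_e$.*

The matrices of a given type form a convex set. They may have positive off-diagonal entries.

**Lemma 1 (Harnack inequality).** *Let $J$ have type $(\beta,\eta)$. Put $H=4D/\beta$, assume $4\eta H^r\le1$, and let*
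$$\mathcal K=\{\mu\ge0:\ \mu_b\le H\mu_a\text{ whenever }a,b\text{ are adjacent in }\Gamma\}.$$

*(i) There is a unique $\mu$ with $\mu^{\mathrm T}J=0$ and $\mu_0=1$. It lies in the interior of $\mathcal K$, and $J^\circ$ is invertible.*

*(ii) For each node $a\neq0$, there is $\nu\in\mathcal K$ with $\nu^{\mathrm T}J=(\mathbf e_a-\mathbf e_0)^{\mathrm T}$ and $\nu_0=1/d_0$.*

*Proof.* Nonzero members of $\mathcal K$ are positive, since $\Gamma$ is connected. We first show that
$$\mu\in\mathcal K\setminus\{0\}\ \text{ and }\ (\mu^{\mathrm T}J)_a\ge-d_a\mu_a\text{ for all }a\quad\Longrightarrow\quad\mu\in\operatorname{int}\mathcal K.\tag{9}$$
For an edge $\{a,b\}$ over $e$, column $a$ gives
$$-d_a\mu_a\le(\mu^{\mathrm T}J)_a\le d_a\mu_a-\beta m_e\mu_b+4\eta H^rd_a\mu_a.$$
Hence $\mu_b\le(3D/\beta)\mu_a<H\mu_a$, which proves (9).

The matrices $J_\tau=A+\tau(J-A)$, $0\le\tau\le1$, all have type $(\beta,\eta)$. Let $T$ be the set of $\tau$ for which the left kernel of $J_\tau$ meets $\mathcal K\setminus\{0\}$. By Perron–Frobenius, $A$ has a positive left null vector. The same column estimate, without the $E^e$ terms, places that vector in $\mathcal K$. So $0\in T$, and $T$ is closed by compactness.

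For $\tau\in T$, the kernel is one-dimensional. Otherwise it would contain a path avoiding $0$ from $\mu\in\mathcal K$ to $-\mu\notin\mathcal K$, and so a nonzero boundary point of $\mathcal K$, contrary to (9). Since $J_\tau\mathbf 1=0$ for all $\tau$, the kernel stays one-dimensional and varies continuously nearby. By (9), $T$ is open in $[0,1]$. Thus $1\in T$, which gives $\mu$.

If $x_0=0$ and $J^\circ x^\circ=0$, then $\mu^{\mathrm T}Jx=0$ forces $Jx=0$. So $x$ is constant, and hence zero. This proves (i).

The row space of $J$ is $\mathbf 1^\perp$, so the two equations in (ii) have a solution $\nu$. For large $\tau$, the vector $\nu+\tau\mu$ lies in $\mathcal K$. For every $\tau\ge0$, its entry at node $0$ is at least $1/d_0$, so (9) applies whenever it lies in $\mathcal K$. It therefore cannot reach the boundary as $\tau$ decreases to $0$. $\square$

*Proof of Theorem 1.* We may assume $\alpha_e\le\pi/2-\varepsilon$ on every line, since otherwise there is no state to recover. Take $k=8/\varepsilon$. Choose rational numbers $R'_e$ with
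$$\pi/2-\alpha_e-3\varepsilon/4\le k^{-1}\log R'_e\le\pi/2-\alpha_e-\varepsilon/2.$$
Define $\mathcal W$ by $w_0=1$ and $w_i\le R'_ew_j$ for both orientations of each line. It contains all the states in the theorem, and $\cos(\theta_{ij}-\alpha_e)\ge\varepsilon/4$ throughout it. By (1), for every positive $\mu$,
$$\begin{aligned}
Q_{z,\mu}(h)&=\sum_i\mu_i\sum_{e=\{i,j\}}m_e\big[k\cos(\theta_{ij}-\alpha_e)-\sin(\theta_{ij}-\alpha_e)\big](h_i-h_j)^2\\
&\ge\sum_{e=\{i,j\}}m_e(\mu_i+\mu_j)(h_i-h_j)^2.
\end{aligned}$$
The Jacobian has type $(\varepsilon/4,0)$. Apply Lemma 1 with $D=\max_{e\ni a} d_a/m_e$. Define $\Lambda$ by $\lambda_0=1$ and $\lambda_i\le HR'_e\lambda_j$ for both orientations of each line. The vector $\mu$ of Lemma 1(i) satisfies $\mu/w^\star\in\Lambda$, so Proposition 1 applies. $\square$

*Proof of Theorem 2.* Take $k=1$ and $\psi_i=0$. Define the polytopes by $w_0=\lambda_0=1$ and
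$$w_a\le(1+4\Delta)w_b,\qquad\lambda_a\le(1+8\Delta)\lambda_b$$
for all nodes $a,b$ of a common line. The constant $c$ is taken sufficiently small throughout.

*Certificate.* For a $\Delta$-regular state in $\Omega(\Delta)$, put $\mu_{i^\pm}=\pi_i\pm\sigma_i$. Definition 1 says that $\mu^{\mathrm T}J(z^\star)=0$. On a common line, $|z_a^\star-z_b^\star|\le3\Delta$ and $|\log(\mu_a/\mu_b)|\le4\Delta$. Hence $w^\star\in\mathcal W$ and $\mu/w^\star\in\Lambda$.

*Estimate on one line.* Now let $\mu=\lambda w$ for arbitrary $\lambda\in\Lambda$ and $w\in\mathcal W$. Write $h_{i^\pm}=\varphi_i\pm u_i$, with $u=0$ on $\mathcal V$. Split $f=\sum_ef^e$ into the contributions of the lines, and split $Q=\sum_eQ_e$ accordingly.

To treat all lines alike, regard an end $i\in\mathcal V$ as two nodes with coordinates $\theta_i\pm\rho_i$ and functions $(p_{ij}\pm q_{ij})/2$, carrying equal values of $\mu$ and equal values of $h$. This does not change $Q_e$.

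Orient $e=\{i,j\}$ and put $\xi_e=(\varphi_{ij},u_{ij})$. By shift invariance, $Q_e/(|y_e|\mu_{i^+})$ is a quadratic form in $(\xi_e,u_j)$. Its coefficients are smooth functions of $\alpha_e\in[0,\pi/2]$, of $(\theta_{ij},\rho_i,\rho_j)=O(\Delta)$, and of the ratios $\mu_a/\mu_{i^+}=1+O(\Delta)$.

Evaluate it first at the flat state with $\mu=\mathbf 1$. The sum $\sum_af^e_a=|y_e|\sin\alpha_e\,|v_i-v_j|^2$ has zero gradient there, so the Jacobian $J^e$ of $f^e$ has zero column sums. Its second derivative is $2|y_e|\sin\alpha_e\,|\xi_e|^2$. By (2),
$$h^{\mathrm T}J^eh=\varphi_{ij}\,dp_{ij}+u_{ij}\,dq_{ij}=|y_e|\cos\alpha_e\,|\xi_e|^2.$$
Thus (8) gives
$$Q_e=2|y_e|(\sin\alpha_e+\cos\alpha_e)|\xi_e|^2\ge2|y_e||\xi_e|^2.$$

At the actual point, the normalized coefficients differ from these by $O(\Delta)$. The coefficient of $u_j^2$ is smaller. It is the value at $\varphi=0$, $u_i=u_j=1$, that is, at $h_{i^\pm}=h_{j^\pm}=\pm1$. In this direction $f^e(z+\tau h)=e^{2\tau}f^e(z)$ and $h^2=\mathbf 1$. By (8), the value is
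$$4\sum_a\mu_a(1+h_a)f^e_a=8\mu_{i^+}\big(f^e_{i^+}+f^e_{j^+}\big)+8(\mu_{j^+}-\mu_{i^+})f^e_{j^+}.$$
Both terms are $O(|y_e|\mu_{i^+}\Delta^2)$, because $s_{ij}+s_{ji}=\bar y_e|v_i-v_j|^2$ and $s_{ji}=O(|y_e|\Delta)$. Consequently,
$$\frac{Q_e}{|y_e|\mu_{i^+}}\ge(2-C\Delta)|\xi_e|^2-C\Delta|\xi_e||u_j|-C\Delta^2u_j^2\ge|\xi_e|^2-C'\Delta^2u_j^2.\tag{10}$$

*Summation.* Put $\tilde u_i=\sqrt{\mu_{i^+}}\,u_i$ and
$$\mathcal E=\sum_e|y_e|\mu_{i^+}|\xi_e|^2,\qquad\mathcal U=\sum_e|y_e|(\tilde u_i^2+\tilde u_j^2).$$
We have $(\tilde u_i-\tilde u_j)^2\le2\mu_{i^+}u_{ij}^2+C\Delta^2\tilde u_j^2$. Applying (3) to $\tilde u$ gives $\gamma\,\mathcal U\le2\mathcal E+C\Delta^2\mathcal U$, and so $\mathcal U\le4\mathcal E/\gamma$. Summing (10) yields
$$Q\ge\mathcal E-C\Delta^2\mathcal U\ge\mathcal E/2.$$
Since $2|\xi_e|^2=\sum_\pm(h_{i^\pm}-h_{j^\pm})^2$, this is positive for nonconstant $h$. Proposition 1 completes the proof. $\square$

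*Proof of Theorem 3.* Take $\psi_i=\hat\alpha_i$, and set
$$\beta=\varepsilon/2,\qquad H=4D/\beta,\qquad r=2\ell+1,\qquad K=2rD^{2r+1}(3H)^{2r}.$$
Two nodes of one line are within distance $r$ in $\Gamma$: walk to $\mathcal V$ in one layer and return in the other. The number $k$ is chosen below and satisfies $k\Delta\le1/8$.

Define $\mathcal W$ by $w_0=1$ and $w_a\le(1+4k\Delta)w_b$ for nodes of a common line. Define $\Lambda$ by $\lambda_0=1$ and $\lambda_a\le2H\lambda_b$ for nodes adjacent in $\Gamma$. The polytope $\mathcal W$ contains the states in $\Omega(\Delta)$. Throughout it, all $\theta_{ij}$ and $\rho_i$ are $O(\Delta)$.

*Type of the Jacobian.* Write $h_{i^\pm}=\varphi_i\pm u_i$ as before. At the flat state, (2) gives, for $i\in\mathcal V$,
$$df_i=\sum_{e=\{i,j\}}\frac{|y_e|}2\sum_\pm(\cos\alpha_e\pm\sin\alpha_e)(h_i-h_{j^\pm}).$$
For $i\in\mathcal Q$, put $\chi_e=\hat\alpha_i-\alpha_e$. Then
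$$df_{i^\pm}=\sum_{e=\{i,j\}}\frac{|y_e|}2\big[\cos\chi_e\,(h_{i^\pm}-h_{j^\pm})\pm\sin\chi_e\,(h_{i^\mp}-h_{j^\mp})\big].$$
The definition of $\hat\alpha_i$ gives $\sum_{e\ni i}|y_e|\sin\chi_e=0$. We may therefore replace $h_{i^\mp}$ by $h_{i^\pm}$ in the last formula.

After this replacement, a neighbor $j\in\mathcal V$ contributes
$$\tfrac12|y_e|(\cos\chi_e\pm\sin\chi_e)(h_{i^\pm}-h_j).$$
A neighbor $j\in\mathcal Q$ contributes $\frac12|y_e|\cos\chi_e\,(h_{i^\pm}-h_{j^\pm})$, plus a term whose coefficients are at most $\Delta|y_e|$ by condition 4.

Condition 3 bounds both $\alpha_e$ and $|\chi_e|$ by $\pi/4-\varepsilon$. For $|x|\le\pi/4-\varepsilon$,
$$\tfrac12(\cos x-|\sin x|)\ge\frac{\sin\varepsilon}{\sqrt2}\ge\beta.$$
So the main terms form a matrix $A$ as in Definition 3. Moving from the flat state to a point of $\mathcal W$ changes the contribution of each line by $O(\Delta|y_e|)$. Hence every Jacobian on $\mathcal W$ has type $(\beta,\eta)$ with $\eta=C_1\Delta$, for an absolute constant $C_1$.

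*Convexity.* Let $\mu=\lambda w$. Its entries at adjacent nodes differ by a factor of at most $3H$. Let $\mu_e^{\max}$ be its maximum over the nodes of $e$, and let $\operatorname{osc}_eh$ be the largest difference of $h$ over those nodes. Put
$$\mathcal E=\sum_e\ \sum_{\{a,b\}\text{ over }e}|y_e|(\mu_a+\mu_b)(h_a-h_b)^2,\qquad\mathcal O=\sum_e|y_e|\mu_e^{\max}(\operatorname{osc}_eh)^2.$$
By shift invariance, $|\nabla^2f_a^e[h,h]|\le C|y_e|(\operatorname{osc}_eh)^2$. Therefore, for an absolute constant $C_2$,
$$Q\ge k\beta\,\mathcal E-(16k\eta+C_2)\,\mathcal O.\tag{11}$$

We claim that $\mathcal O\le K\mathcal E$. For each line $e$, join two nodes attaining $\operatorname{osc}_eh$ by a path of at most $r$ edges in $\Gamma$. Then $(\operatorname{osc}_eh)^2$ is at most $r$ times the sum of the squared differences along this path. If an edge $\{a,b\}$ of the path lies over $e'$, then
$$|y_e|\le D^r|y_{e'}|,\qquad\mu_e^{\max}\le(3H)^{2r}\mu_a.$$
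By condition 2, every bus has at most $D$ lines. Each edge of $\Gamma$ is therefore used by at most $2D^{r+1}$ of the paths. This proves the claim.

Choose $k=\lceil4C_2K/\beta\rceil$. If the exponent $C$ in the theorem is large enough, then $\Delta\le(\varepsilon/D)^{C\ell}$ implies
$$k\Delta\le1/8,\qquad32\eta K\le\beta,\qquad4\eta H^r\le1.$$
Now (11) gives $Q\ge C_2K\mathcal E$, which is positive for nonconstant $h$.

*Certificate.* Lemma 1(i) provides a left null vector $\mu\in\mathcal K$ of $J(z^\star)$ with $\mu_0=1$. Adjacent entries of $w^\star$ differ by a factor of at most $3/2$, so $\mu/w^\star\in\Lambda$. Proposition 1 applies. $\square$

*Proof of Proposition 2.* Let $P$ denote a sufficiently large polynomial in the input length, and in $1/\varepsilon$ for Theorem 1. The polytopes can be written with $P$ bits, and their points have entries in $[2^{-P},2^P]$. Within the hyperplane $w_0=1$, the polytope $\mathcal W$ contains a ball of radius $2^{-P}$ about $\mathbf 1$. The function $\Phi$ is $2^P$-Lipschitz on $\mathcal W$.

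At a given $w$, approximating elementary functions and solving one linear program gives a nearly maximizing $\lambda$, in time polynomial in $P$ and the required number of digits. The tangent plane of $L_\lambda$ is then a nearly tight affine minorant of $\Phi$. With this oracle, the ellipsoid method [18] minimizes $\Phi$ to within $2^{-N'}$ in time polynomial in $P$ and $N'$.

In each of the three proofs, $Q$ is bounded below by a sum of squared differences over the edges of $\Gamma$, with coefficients no smaller than exponential in $-P$. Since $h_0=0$, after enlarging $P$ we obtain
$$\Phi(w)-\Phi(w^\star)\ge L_{\lambda^\star}(w)-L_{\lambda^\star}(w^\star)\ge2^{-P}\|w-w^\star\|_2^2.$$
It suffices to take $N'=2N+O(P)$. $\square$

*Proof of Theorem 4.* Since $f(z^\star)\le t+\omega$, the true state is feasible in (7). This gives the lower bound.

Let $w$ be any feasible point, and let $J$ be the average Jacobian along the segment from $z^\star$ to $z$. This segment stays in the region, which is defined by bounds on differences of $z$. The matrix $J$ satisfies the hypotheses of Lemma 1, as does every matrix in the convex hull.

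For $a\ne0$, take $\nu$ from Lemma 1(ii). Then $\nu/(\nu_0w)\in\Lambda$, so feasibility gives $\nu^{\mathrm T}(f(z)-t-\omega)\le0$. Hence
$$z_a-z_a^\star=\nu^{\mathrm T}J(z-z^\star)=\nu^{\mathrm T}\big(f(z)-f(z^\star)\big)\le2\nu^{\mathrm T}\omega.$$
Let $x_0=0$ and $x^\circ=(J^\circ)^{-1}\omega^\circ$. Then $\omega=Jx+(\omega_0-(Jx)_0)\mathbf e_0$. Since $\sum_{b\ne0}|J_{0b}|\le2d_0$,
$$\nu^{\mathrm T}\omega=x_a+\frac{\omega_0-(Jx)_0}{d_0}\le3\|x\|_\infty+\frac{\omega_0}{d_0}.\qquad\square$$

## VI. Case Studies

The following examples are analytical. The last two use a known property of quadratic equations [19]. If the PF Jacobian at $v$ has a null direction $\dot v$, then $v+\tau\dot v$ and $v-\tau\dot v$ have the same specifications. No method can recover both.

### A. Case Study: Semidefinite Relaxation on a Ring

The SDP of [1] minimizes $\operatorname{trace}(\mathbf M\mathbf W)$ over $\mathbf W\succeq0$, subject to the specifications written linearly in $\mathbf W=vv^*$.

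**Proposition 3.** *Fix $0<\Delta\le1$. Consider a lossless ring of identical lines with $\mathcal V=\mathcal N$, where $n$ is a sufficiently large multiple of three. No matrix $\mathbf M$ supported on the diagonal and the lines makes the SDP recover all unit-magnitude states with $\max_i\theta_i-\min_i\theta_i\le\Delta$.*

*Proof.* Suppose that such an $\mathbf M$ exists. The other injections determine $p_0$, so the family of problems is invariant under rotation of the ring and under conjugation. Averaging over these symmetries preserves recovery. Up to a constant on the feasible set, the averaged objective is a real multiple of the ring Laplacian. The multiple is positive, since the identity matrix is feasible for the flat specifications.

Take line angles $\vartheta_e$ repeating the pattern $(\Delta,-\Delta/2,-\Delta/2)$. The angles $\vartheta_e(\tau)=\arcsin(\sin\vartheta_e-\tau)$ give the same injections. Over one period, $\sum_e(1-\cos\vartheta_e(\tau))$ has derivative $2\tan(\Delta/2)-\tan\Delta<0$ at $\tau=0$. It therefore decreases on an interval $[0,\tau_0]$ independent of $n$.

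On this interval, $\sum_e\vartheta_e(\tau)\le-n\tau$ around the ring. For $n\ge2\pi/\tau_0$, the sum equals $-2\pi$ at some $\tau\le\tau_0$. This gives a feasible rank-one matrix with a smaller objective value, a contradiction. $\square$

Theorem 1 recovers all these states for every $n$.

### B. Case Study: Weak Voltage Support

**Proposition 4.** *For $D\ge3$ and $\ell\ge2$, put $B=(D-1)^{\ell-1}$. There is a lossless network satisfying conditions 1–4 of Theorem 3, and (3) with $\gamma=1/(8B)$, in which two distinct states in $\Omega(B^{-1/2})$ have the same specifications.*

Thus $c\sqrt\gamma$ in Theorem 2 is optimal up to $c$, and the exponential dependence on $\ell$ in Theorem 3 is necessary.

*Proof.* Take the path $0,1,\dots,\ell$ with $\mathcal V=\{0\}$, where the $j$th line has $|y|=(D-1)^{j-1}$. We have $\sum_e|y_e|^{-1}\le2$ and $\sum_e|y_e|\le2B$, so Cauchy–Schwarz gives (3).

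Let $\rho=0$, and let all angles be zero except $\theta_\ell=\delta$. The Jacobian in $(\theta,\rho)$ is the Hessian of $\frac12\sum_e|y_e||v_i-v_j|^2$. It is positive definite at $\delta=0$. Take the direction with $u_1=\dots=u_\ell=1$, $\varphi_\ell=-2\tan\delta$, and all other entries zero. In this direction the Hessian has the value
$$1-4B(\sec\delta-1)\le1-2B\delta^2.$$
It is therefore singular for some $\delta<B^{-1/2}$. $\square$

### C. Case Study: Amplification along Lossy Lines

**Proposition 5.** *Fix $0<\alpha<\pi/2$, and let $\kappa$ be the least integer with $(\kappa+1)\alpha>\pi/2$. There are $D$ and $\gamma>0$, depending only on $\alpha$, such that for every $\Delta>0$ some network has these properties:*

- *It has exactly $\kappa$ PQ buses, and all $\alpha_e\in\{0,\alpha\}$.*
- *It satisfies (3), and conditions 1 and 2 of Theorem 3 with $\ell=1$.*
- *Two distinct states in $\Omega(\Delta)$ have the same specifications.*

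For $\alpha>\pi/4$ there is only one PQ bus, so the threshold R/X = 1 in Theorem 3 is sharp. For $\alpha<\pi/4$, the example shows that condition 4 cannot be dropped. It also shows that regularity cannot be dropped from Theorem 2.

*Proof.* Join a PV bus $F$ to the reference bus by a path through $\kappa$ PQ buses, using lines of admittance $y=-\mathrm ie^{\mathrm i\alpha}$. Join each PQ bus to a second PV bus $G$ by a line of admittance $-\mathrm i\tau$. Give all these buses voltage $1$.

In the linearized equations, eliminating the PQ buses amounts to a Schur complement of the admittance matrix. As $\tau\to\infty$, the equivalent admittance between $F$ and $0$ is asymptotic to $y^{\kappa+1}/(-\mathrm i\tau)^\kappa$. Its susceptance is asymptotic to $\tau^{-\kappa}\cos((\kappa+1)\alpha)<0$. The equivalent susceptances from $G$ to $F$ and to $0$ are equal and tend to $\cos\alpha$. Fix $\tau$ so that these three susceptances are $-b_2,b_1,b_1$, with $b_1>2b_2>0$.

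Next, join $F$ to $G$ by a chain of $2N$ lines through new PV buses of unit magnitude. The $j$th line has $|y|=\tau'2^{\min(j,\,2N+1-j)}$. Odd lines have loss angle $\alpha$, and even lines are lossless. The bus angles along the chain alternate between $0$ and $\delta$, where
$$0\le\delta\le\delta_0=\tfrac12\min(\Delta,\alpha,\pi/2-\alpha).$$

Consider a variation that fixes the injections inside the chain and delivers power $P$ to $G$. By (1), it draws power $P/g$ from $F$, where
$$g=\left(\frac{\cos(\alpha-\delta)}{\cos(\alpha+\delta)}\right)^N.$$
The variation delivered by each line is a fraction in $(0,1]$ of $P$. Hence $\varphi_F-\varphi_G=XP$ with $0<X\le2/(\tau'\cos\alpha)$. Fix $\tau'$ so that this bound is below $b_2/(2b_1^2)$. The numbers $D$ and $\gamma$ can now be chosen independently of $N$.

The linearized balances at $F$ and $G$ are
$$\big(g^{-1}+(b_1-b_2)X\big)P-b_2\varphi_G=0,\qquad-(1+b_1X)P+b_1\varphi_G=0.$$
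Their determinant is
$$b_1/g-b_2+b_1(b_1-2b_2)X.$$
It is positive at $\delta=0$, where $g=1$. It is negative at $\delta=\delta_0$ once $N$ is so large that $g>2b_1/b_2$. The Jacobian is therefore singular at an intermediate value of $\delta$. $\square$

## VII. Conclusion

After an exponential change of variables, the lossy PF problem on a meshed network without shunts can be solved by one convex program, under bounds that do not involve the number of buses. With known magnitudes, the region extends to any fixed margin below the sharp line-angle limit. With PQ buses, the region is governed by voltage support, together with either regular loss factors or local conditions on the lines. Small angles and strong voltage support alone do not ensure uniqueness. Obtaining useful numerical constants for Theorems 2 and 3, and testing the program on benchmark systems, remain open.
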